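# Stability Gap in a Neuron

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ground state of a single neuron loaded beyond its storage capacity is analysed rigorously for the error counting cost. The local stabilities of all nearly optimal couplings share one limiting distribution, whose form is decided by the sign of the margin $\kappa$. For $\kappa\ge0$ it has a gap below $\kappa$, which survives infinitely many steps of replica symmetry breaking. At the lower edge of the gap the density vanishes linearly if $\kappa>0$ and quadratically if $\kappa=0$, and in both cases the order parameter diverges with exponent $1/2$. For $\kappa<0$ the gap closes. The peak at $\kappa$ holds exactly one pattern per synapse if and only if $\kappa\le0$. These statements hold at every load beyond capacity.

---

One of the basic questions in the statistical mechanics of learning is how many random patterns a neuron can memorize [1,2]. Below that capacity, and for a nonnegative margin, the problem is convex and its solution is a theorem [3]. An overloaded neuron faces a combinatorial task, because it must choose which patterns to give up. Its choice is recorded in the distribution of local stabilities. The simplest replica calculation predicts that there are no near misses: a gap separates the stored patterns from the abandoned ones. That very gap, however, makes the calculation unstable. In this Letter we decide when the gap is real, and we find the exact exponents at its edge.

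The neuron has couplings $\mathbf J\in\mathbb R^N$ with $|\mathbf J|=\sqrt N$. It is given $M=\lfloor\alpha N\rfloor$ independent standard normal inputs $\mathbf S^\mu$ and independent desired outputs $\xi^\mu=\pm1$. The local stabilities, the number of errors at margin $\kappa\in\mathbb R$, and the stability distribution are
$$
\Delta^\mu=\frac{\xi^\mu\,\mathbf J\cdot\mathbf S^\mu}{\sqrt N},\qquad H(\mathbf J)=\sum_{\mu}V(\Delta^\mu-\kappa),\qquad \rho_{\mathbf J}(A)=\frac{\#\{\mu:\Delta^\mu\in A\}}M, \tag{1}
$$
where $V(y)=\mathbf 1\{y<0\}$. We call the neuron *beyond capacity* when the limiting error rate $\varepsilon=\lim M^{-1}\min H$ is positive. The question is the limit $\rho$ of $\rho_{\mathbf J}$ in the ground state.

The replica symmetric answer is a Gaussian from which an interval below $\kappa$ has been removed and collapsed into a peak at $\kappa$ [4]. Bouten [5] found that such a gap destabilizes this solution. One step of replica symmetry breaking retains the gap [6], and Whyte and Sherrington [7] argued that any finite number of steps is unstable for the same reason. Györgyi and Reimann [8] therefore proposed a variational free energy of Parisi's type, expressed $\rho$ through the associated diffusion, and solved the problem at high temperature. Their later numerical work at low temperature [9] pointed to a gap with a density that vanishes, apparently linearly, at the lower edge. This resembles the prediction for local fields in the Sherrington–Kirkpatrick model [10].

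The free energy of [8] has now been proved for bounded continuous potentials at positive temperature [11]; see [12] for related work and [13] for the predicted zero temperature form. The formula alone does not tell whether there is a gap, since the width is a boundary value of an unknown maximizer and may vanish. The closest rigorous result known to us is [14]. It treats the quadratic cost at $\kappa=-1$, in the limit where $\alpha$ decreases to the capacity, and establishes there the jamming exponents and the isostaticity predicted in [15]. Isostaticity means that the peak holds one pattern per synapse. For the linear cost it was found nonrigorously throughout a whole phase [16].

We use the variational problem in the following form. A *profile* is a continuous, concave, nonincreasing function $D:[0,1]\to[0,\infty)$ with $D(0)>0$. Its right derivative is $-m$, where $m$ is the order parameter $\beta x$ of [8]. Put $\chi=D(1)$, and let $\Lambda$ be the measure $m(t)\,dt$ plus an atom of mass $\chi$ at $t=1$. For a bounded potential $\psi$ set
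$$
f_D^\psi(t,y)=\inf_v\ \mathbb E\Big[\psi\Big(y+B_1-B_t+\int_{[t,1]}v\,d\Lambda\Big)+\frac12\int_{[t,1]}v^2\,d\Lambda\Big], \tag{2}
$$
$$
\mathcal E_\psi(D)=\alpha f_D^\psi(0,-\kappa)-\frac12\int_0^1\frac{dt}{D(t)} . \tag{3}
$$
Here $B$ is a Brownian motion and the control $v$ is progressively measurable.

Our only input about the finite system is the main theorem of [11]. In this notation it says that, for bounded continuous $\psi$, all $\alpha,\beta>0$, and the uniform probability measure $d\mathbf J$,
$$
-\frac1{\beta N}\ln\int d\mathbf J\,e^{-\beta\sum_\mu\psi(\Delta^\mu-\kappa)}\ \longrightarrow\ \sup_{\chi=0,\ m\le\beta}\Big[\alpha f^\psi_D(0,-\kappa)-\frac12\int_0^1\Big(\frac1{D(t)}-\frac1{\beta(1-t)}\Big)dt\Big] \tag{4}
$$
in probability. Below, $\asymp$ means that a ratio lies between two positive constants.

**Theorem.** *For all $\alpha>0$ and $\kappa\in\mathbb R$, the minimal error rate converges in probability to $\varepsilon=\alpha^{-1}\sup_D\mathcal E_V(D)$. Suppose that $\varepsilon>0$. Then the supremum is attained. There is a probability measure $\rho$, with $\rho((-\infty,\kappa))=\varepsilon$, such that $\rho_{\mathbf J}\to\rho$ weakly in probability for every choice of couplings with $H(\mathbf J)\le\min H+o(N)$. It has the following properties.*

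*(a) If $\kappa\ge0$, the support of $\rho$ is $(-\infty,\kappa-\delta]\cup[\kappa,\infty)$ with $\delta>0$. Below the gap $\rho$ has a density, and for $0<x<1$*
$$
\rho(\kappa-\delta-x)\asymp\begin{cases}x,&\kappa>0,\\ x^2,&\kappa=0.\end{cases}
$$
*Every maximizer has $\chi=\delta^2/2$, and $m(t)\asymp(1-t)^{-1/2}$ as $t\to1$.*

*(b) If $\kappa<0$, the support of $\rho$ is the whole line and every maximizer has $\chi=0$. There is $c>0$ with $\rho((\kappa-x,\kappa))\le e^{-c/x}$ for small $x>0$.*

*(c) The peak satisfies $\alpha\rho(\{\kappa\})=1$ if $\kappa\le0$, and $0<\alpha\rho(\{\kappa\})<1$ if $\kappa>0$.*

Let $\zeta$ be a standard normal variable with distribution function $\Phi$, and write $y_\pm=\max(\pm y,0)$. A large constant profile shows that $\varepsilon>0$ as soon as $\alpha\,\mathbb E(\kappa-\zeta)_+^2>1$. For $\kappa\ge0$ the Theorem thus covers every load above Gardner's capacity, and at $\kappa=0$ every $\alpha>2$.

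The proof rests on two opposing estimates. A sum rule forces, for $\kappa\ge0$, a polynomial fraction of the patterns to remain undecided between storage and abandonment at overlaps close to one. On the other hand, patterns are repelled from the border between these two fates when that border moves quickly. Both can hold only if the border comes to rest at a positive distance from $\kappa$, and the balance between them fixes the exponents.

We write $r=r(t)=\sqrt{1-t}$, $a=a(t)=\sqrt{2D(t)}$ and $\delta=a(1)$. Dots and primes denote derivatives in $t$ and $y$. By concavity,
$$
mr^2\le D,\qquad D(s)\ge D(t)\,r(s)^2/r(t)^2\quad(s\ge t),\qquad -\dot a=m/a . \tag{5}
$$
Substituting $v-y/D(t)$ for $v$ in (2) exhibits $f_D^\psi-y^2/a^2$ as an infimum of affine functions of $y$. Hence, for $0\le\psi\le1$, the function $f=f_D^\psi$ obeys
$$
f''\le1/D,\qquad |f'|\le\sqrt{2f/D}\le2/a, \tag{6}
$$
the second bound following from the first and $f\ge0$.

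We begin with the zero temperature limit, which follows the pattern known for spin glasses [17]. Let $\psi$ be bounded and $L$-Lipschitz. Truncating a control at $\pm L$ never increases its cost. Dropping the noise shows that $f_D^\psi(t,y)$ is within $Lr$ of $\inf_z[\psi(z)+(z-y)^2/a^2]$. By dynamic programming, replacing $m$ by $\tilde m$ on $[0,t]$ changes $f_D^\psi(0,y)$ by at most $\frac32L^2\int_0^t|m-\tilde m|$. Slopes of pointwise convergent profiles converge in $L^1[0,t]$ for $t<1$. It follows that $f_D^\psi(0,y)$ is continuous under pointwise convergence of $D$ on $[0,1)$. It also follows that $f_D^\psi(0,y)\to\inf\psi$ when $D(0)\to\infty$.

Now let $\beta\to\infty$ on the right of (4). The trial profile $\min(D,\beta(1-t))$ shows that the lower limit is at least $\mathcal E_\psi(D)$. Conversely, a subsequence of near maximizers either converges on $[0,1)$ or has $D(0)\to\infty$. In the first case Fatou's lemma applies, since the integrand is nonnegative. In the second the limit is at most $\alpha\inf\psi$, a value that $\mathcal E_\psi$ approaches on large constant profiles.

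For the left side, the norm bound for Gaussian matrices gives, with probability tending to one,
$$
\sum\nolimits_\mu\big(\Delta^\mu(\mathbf J)-\Delta^\mu(\mathbf J')\big)^2\le C|\mathbf J-\mathbf J'|^2\quad\text{for all }\mathbf J,\mathbf J'. \tag{7}
$$
Integration over a cap of radius $\eta\sqrt N$ shows that the left side is within $CL\eta+\beta^{-1}\ln(C/\eta)$ of the minimal energy per coupling. Therefore
$$
N^{-1}\min_{\mathbf J}\sum\nolimits_\mu\psi(\Delta^\mu-\kappa)\longrightarrow\sup_D\mathcal E_\psi(D). \tag{8}
$$

To reach $V$, put $V_\eta(y)=\min(1,y_-/\eta)$, so that $V(\cdot+\eta)\le V_\eta\le V\le V_\eta(\cdot-\eta)$. For these potentials only profiles with $D(0)\ge1/(4\alpha)$ matter, and for them a shift by $\eta$ changes (3) by $O(\eta)$ uniformly, by (6). Thus (8) and the continuity statements extend to $V$. If $\varepsilon>0$, then $D(0)$ stays bounded along a maximizing sequence, and compactness and Fatou's lemma produce a maximizer.

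From now on $D$ is a fixed maximizer and $f=f_D^V$. Positive constants $c,C$ may depend on $\alpha,\kappa,D$. A term of order $e^{-c/r^2}$ is called *negligible*. Note that $\int_0^1dt/D<\infty$, that $r\le Ca$, and that $f$ is nonincreasing in $y$.

Away from $t=1$ the function $f$ is Lipschitz in $y$ and $m$ is bounded. The standard theory of Parisi's equation [18] then shows that $f$ is smooth in $y$, with derivatives bounded on $[0,t]\times\mathbb R$ for each $t<1$, and that
$$
\dot f+\tfrac12f''-\tfrac12mf'^2=0 . \tag{9}
$$
Let $u=-f'\ge0$, and let $X$ solve $dX=m\,u(t,X)\,dt+dB$ with $X_0=-\kappa$. A subscript $t$ means evaluation at $(t,X_t)$, and $\mathbb E_t,\mathbb P_t$ are conditioned on the path up to time $t$. With $Y_t=X_t+D(t)u_t$, Itô's formula gives
$$
\begin{aligned}
df_t&=-\tfrac12mu_t^2\,dt-u_t\,dB, & du_t&=-f_t''\,dB,\\
df''_t&=m(f_t'')^2\,dt+f_t'''\,dB, & dY_t&=(1-Df_t'')\,dB .
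\end{aligned}\tag{10}
$$
Let $P(t,y)$ be the density of $X_t$, and $P_0(t,y)$ that of $B_t-\kappa$.

**Lemma 1.** *For $0<t<1$,*
$$
\mathbb E\min\big(1,(y+r\zeta)_-^2/a^2\big)\le f(t,y)\le-(r^2/D)\ln\Phi(y/r), \tag{11}
$$
$$
1-f(t,y)\le m^{-1}\exp\big(m(1-y_-^2/a^2)\big)\quad\text{if }m=m(t)>0, \tag{12}
$$
$$
P(t,y)\ge\Phi(y/r)P_0(t,y),\qquad P(t,y)\le C/D(t)\quad\text{for }t\ge\tfrac12 . \tag{13}
$$

*Proof.* Parametrize the control in (2) by the amount of $\Lambda$ already spent. If $D$ is raised on $(t,1]$ with $D(t)$ fixed, each portion of $\Lambda$ is spent later, when more is known, so $f(t,y)$ cannot increase. Comparison with the constant profile gives the left side of (11).

On an interval where $m$ is constant, $e^{-mf}$ evolves by the heat equation [19]. Comparison with the line joining $(t,D(t))$ to $(1,0)$ therefore gives the right side of (11). Comparison with the tangent at $t$, whose final value is $\chi'=D-mr^2$, gives
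$$
e^{-mf}\le e^{-m}+\mathbb E\,e^{-m(y+r\zeta)_-^2/2\chi'} ,
$$
with the limiting meaning if $\chi'=0$. For $\lambda\ge0$ we have $-mz_-^2/2\chi'\le\lambda z+\lambda^2\chi'/2m$. The expectation is thus at most $e^{\lambda y+\lambda^2D/2m}$, and $\lambda=my_-/D$ yields (12).

Girsanov's theorem and (9) give, for $W=B-\kappa$,
$$
P(t,y)=P_0(t,y)\,e^{m(t)(1-f(t,y))}\ \mathbb E\Big[\exp\Big(-\int_{[0,t]}\big(1-f(s,W_s)\big)\,dm(s)\Big)\Bigm|W_t=y\Big], \tag{14}
$$
where $m(0-)=0$. Hence $P\ge P_0e^{-mf}$, and (5) and (11) give the lower bound. Finally, $\dot P=\frac12P''-muP'+mf''P$ and $mf''\le-\dot D/D$. By the maximum principle, $D(t)\sup_yP(t,y)$ is nonincreasing. ∎

We record some consequences. From (6), (11) and $-\ln\Phi(-x)\le x^2/2+C\ln(2+x)$ for $x\ge0$,
$$
Du\le y_-+Cr,\qquad f\le y_-^2/a^2+\omega(t)\quad(y\ge-a),\qquad\omega=C(r/a)^2\ln(2+a/r). \tag{15}
$$
From $f''\le1/D$ and $f\le1$,
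$$
u(t,y)\le\big(1-f(t,y+z)\big)/z+z/a^2\qquad(z>0). \tag{16}
$$
Also $u_0=\mathbb Eu_t>0$, because $P>0$ and $f(t,\cdot)$ is not constant.

The drift accumulated after time $t$ is at most $2(a(t)-\delta)$, so $X$ extends continuously to $t=1$. There are two cases.

* If $\chi>0$, then $f(t,y)\to\min(1,y_-^2/\delta^2)$ uniformly, and $X_1$ has a bounded density. By semiconcavity, $u_t\to u_1=-\chi^{-1}X_1\mathbf 1\{-\delta<X_1<0\}$ almost surely. We put $Z=X_1+\chi u_1$. This variable avoids the interval $(-\delta,0)$.
* If $\chi=0$, we put $Z=X_1$. For fixed $\eta>0$ the function $u$ is then negligible on $|y|\ge\eta$. For $y\ge\eta$ this follows from (6) and (11). For $y\le-\eta$ use (11) and (16) with $z=e^{-\eta^2/16r^2}$.

In both cases $Y_t=\mathbb E_tZ$, and $f_t\to1$ on the event $Z<0$.

We next identify $\rho$ as the law of $Z+\kappa$, using the usual device of perturbing the potential (compare [14]). Let $\psi$ be bounded and Lipschitz, $\lambda>0$ small, and $\eta=\lambda^2$. Since $V\ge V_\eta$, formula (8) with the trial profile $D$ gives, for $\mathbf J$ as in the Theorem,
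$$
\lambda M^{-1}\sum\nolimits_\mu\psi(\Delta^\mu-\kappa)\ge f_D^{V_\eta+\lambda\psi}(0,-\kappa)-f(0,-\kappa)-o(1).
$$
Take a control $v$ that is optimal within $\lambda^2$ for the first term on the right. Run it from $-\kappa+\eta$, setting $X^v_t=-\kappa+\eta+B_t+\int_0^tmv$ and $Z^v=X_1^v+\chi v_1$. Recall that $V(\cdot+\eta)\le V_\eta$ and that $f(0,\cdot)$ is Lipschitz. Hence the difference on the right is at least $\lambda\mathbb E\psi(Z^v)-C\lambda^2$, and the cost of $v$ for the potential $V$ exceeds the optimum by $O(\lambda)$. For any $t<1$ this excess equals
$$
\tfrac12\mathbb E\int_0^tm\big(v_s-u(s,X^v_s)\big)^2ds+\mathbb E\Big[V(Z^v)+\tfrac12\int_{[t,1]}v^2d\Lambda-f(t,X_t^v)\Big],
$$
and both terms are nonnegative.

Let $\lambda\to0$. The first term and Gronwall's lemma give $X_t^v\to X_t$ in probability. Since $\mathbb E|X^v_1-X^v_t|\le r+C\sqrt{D(t)-\chi}$, also $X_1^v\to X_1$. If $\chi>0$, the second term with $t\to1$ shows that $Z^v$ nearly minimizes $V(z)+(z-X_1^v)^2/\delta^2$. The limiting problem has a unique minimizer outside the null event $X_1=-\delta$. So $Z^v\to Z$ in both cases.

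Applying this to $\psi$ and $-\psi$ proves $\rho_{\mathbf J}\to\rho$. Weak convergence gives $\mathbb P(Z<0)\le\varepsilon$. The reverse inequality follows from $\alpha\mathbb EV_\eta(Z)\ge\sup_D\mathcal E_{V_\eta}(D)$ as $\eta\to0$.

We turn to the stationarity conditions. Let $\Sigma\subset[0,1)$ be the support of $dm$. The letter $q$ is reserved for its points. Put
$$
\tau(t)=\int_0^t\frac{ds}{D(s)^2},\qquad\Gamma(t)=\alpha\,\mathbb Eu_t^2-\tau(t).
$$
Up to sign and scale, $\Gamma$ is the function $F$ of [8]. The last assertion of the next lemma is the instability found in [5,7].

**Lemma 2.** *For $q\in\Sigma$ and $t<1$ we have $\int_q^t\Gamma\le0$ and $\Gamma(q)=0$. The set $\Sigma$ accumulates at $1$.*

*Proof.* The difference of two solutions of (9) obeys a linear equation with drift $m(u+\tilde u)/2$ and source $\frac12(\tilde m-m)\tilde u^2$. Its Feynman–Kac representation shows that the derivative of $\mathcal E_V$ in a direction $(\hat m,\hat\chi)$ is
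$$
-\tfrac12\int_0^1\Gamma\,\hat m\,dt-\tfrac12\Gamma(1)\,\hat\chi . \tag{17}
$$
We need this only in two nonsingular situations. In the first, $\hat m$ is bounded and vanishes near $1$, and $\chi$ is not varied. In the second, $\chi>0$ and $m,\hat m$ are bounded. There the terminal value $\min(1,y_-^2/2\chi)$ is Lipschitz in $\chi$, with derivative $-u^2/2$ almost everywhere.

Move mass of $dm$ from a shrinking neighbourhood of $q$ to $t$. Then (17) gives $\int_q^t\Gamma\le0$, so $\int_0^t\Gamma$ is maximal at $t=q$. As $\Gamma(0)=\alpha u_0^2>0$, we get $q>0$ and $\Gamma(q)=0$.

Suppose that $m$ is constant near $1$. Then $\int dt/D<\infty$ forces $\chi>0$. The direction $\hat m=\mathbf 1_{[t,1)}$, $\hat\chi=-(1-t)$ gives $\int_t^1(\Gamma(s)-\Gamma(1))\,ds\ge0$. But the drift is now bounded. With probability at least $cr(s)$ we have $|X_s+\delta|\le r(s)$, and from there $X_1$ lands on each side of the jump of $u_1$ with probability at least $c$. Hence
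$$
\Gamma(s)-\Gamma(1)=\tau(1)-\tau(s)-\alpha\mathbb E(u_1-u_s)^2\le Cr(s)^2-cr(s),
$$
which is negative near $1$. This is a contradiction. ∎

The margin enters through a sum rule for $A_\pm(t)=\mathbb E[Z_\pm u_t]$. Related identities appear in the replica theory of jamming [15].

**Lemma 3.** *For $t<1$, and for $q<q'$ in $\Sigma$,*
$$
A_-(t)=A_+(t)+\kappa u_0r^2-D(t)\Gamma(t)/\alpha, \tag{18}
$$
$$
\alpha\int_q^{q'}\mathbb Ef_t''\,dt=\int_q^{q'}\frac{dt}D-\alpha\kappa u_0\,(q'-q). \tag{19}
$$

*Proof.* By (10), $\dot\Gamma=\alpha\mathbb E(f_t'')^2-D^{-2}$, and $1/D-\alpha\mathbb Ef_t''$ has derivative $-m\dot\Gamma$. Since $\Gamma$ vanishes on $\Sigma$, integration by parts gives $1/D-\alpha\mathbb Ef''_t=b-m\Gamma$ for a constant $b$. Therefore
$$
\frac d{dt}\,\alpha\mathbb E[X_tu_t]=\alpha m\,\mathbb Eu_t^2-\alpha\mathbb Ef_t''=b-\frac d{dt}(D\tau),
$$
and so $\alpha\mathbb E[Zu_t]=\alpha\mathbb E[Y_tu_t]=bt-\alpha\kappa u_0+D\Gamma$.

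The left side tends to zero as $t\to1$. For $\chi>0$ this holds because $Zu_1=0$. For $\chi=0$ we have $|Y_t|\le|X_t|+a$, so $\mathbb E|Y_t|u_t\le(\eta+a)u_0+o(1)$ for every $\eta>0$. Letting $t\to1$ in $\Sigma$ gives $b=\alpha\kappa u_0$, which proves (18).

Finally, $\int_q^t\Gamma$ vanishes for $t\in\Sigma$. A second integration by parts gives $\int_q^{q'}m\Gamma=0$, which proves (19). ∎

Two lower bounds follow. First, $\int_t^q\Gamma\ge0$ and $\mathbb Eu_s^2\le2u_0/a(s)$. Letting $q\to1$ and using (5), we find $\tau(t)\le4\alpha u_0/a(t)$. Also $m(t)\tau(t)\ge\int_0^tm/D^2=1/D(t)-1/D(0)$. Hence
$$
m(t)\ge c/a(t)\quad\text{near }t=1,\qquad\text{if }\chi=0. \tag{20}
$$
Since $a^2/r^2\ge2m$, this shows that $\omega(t)\to0$ even when $\chi=0$.

Second, $\mathbb E_tZ_+\ge Y_t\ge X_t$. For $t$ near $1$, (13) and (11) therefore give
$$
A_+(t)\ge cr\int_r^1u\,dy=cr\big(f(t,r)-f(t,1)\big)\ge cr^3.
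$$
Let $k=2$ if $\kappa>0$ and $k=3$ if $\kappa=0$. Evaluate (18) at $q$. Also divide it by $D$ and integrate over $[q,(1+q)/2]$, where $D$ varies by at most a factor $2$. By Lemma 2, for $\kappa\ge0$ and $q$ near $1$,
$$
A_-(q)\ge c\,r(q)^k,\qquad\int_q^{(1+q)/2}A_-(s)\,ds\ge c\,r(q)^{k+2}. \tag{21}
$$

We now bound $A_-$ from above. Only paths near the border $y=-a(t)$ contribute to it, and a path cannot follow a fast border.

**Lemma 4.** *Let $t\le s<1$ and $m_0=m(t)$, and suppose $\max(\omega(t),1/m_0)\le\eta<1/4$. Then*
$$
\mathbb P\Big(f_s\ge1-\eta,\ \ X_s>-(1-4\eta)a(t)+5\sqrt{\eta(D(t)-D(s))}\Big)\le2e^{-m_0\eta}. \tag{22}
$$
*For the event $E_s=\{f_s\ge1-\eta,\ X_s\ge-(1+\eta)a(s)\}$ we have*
$$
\mathbb P(E_s)\le2e^{-m_0\eta}\quad\text{if }a(t)-a(s)\ge35\eta\,a(t), \tag{23}
$$
$$
A_-(s)\le C\,\mathbb P(E_s)+Ca(s)^{-1}e^{-m_0\eta/4}. \tag{24}
$$

*Proof.* Let $I=\int_t^smu^2$ and $d=D(t)-D(s)\ge m_0(s-t)$. Apply Markov's inequality to the exponential martingale of $-\frac{m_0}2\int u\,dB$, and the Gaussian tail bound to $B_s-B_t$. Outside an event of probability $2e^{-m_0\eta}$,
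$$
-\int_t^su\,dB\le I/4+2\eta,\qquad B_s-B_t\le\sqrt{2\eta d}.
$$
By (10), $f_t=f_s+I/2+\int_t^su\,dB$. If also $f_s\ge1-\eta$, then $1\ge f_t\ge1-3\eta+I/4$. Thus $I\le12\eta$, and $X_t\le-(1-4\eta)a(t)$ by (15). By Cauchy–Schwarz, $X_s-X_t\le\sqrt{Id}+\sqrt{2\eta d}\le5\sqrt{\eta d}$. This proves (22).

Write $a(t)-a(s)=z\eta\,a(t)$, so that $d\le z\eta\,a(t)^2$. Since $z-5>5\sqrt z$ for $z\ge35$, (22) implies (23).

For (24), note that $Z\ge X_s+B_1-B_s$ and $u_s\le2/a(s)$. On $E_s$ this gives $u_s\mathbb E_sZ_-\le C$. Next, $e^{m_0f}$ is a supermartingale after time $t$, and it tends to $e^{m_0}$ when $Z<0$. Hence $\mathbb P(Z<0,\,f_s<1-\eta)\le e^{-m_0\eta}$, and Cauchy–Schwarz bounds the contribution of $f_s<1-\eta$. If $X_s<-(1+\eta)a(s)$, use (12) and (16) with $z=\frac12\eta\,a(s)e^{-m_0\eta/4}$ to get $u_s\le3a(s)^{-1}e^{-m_0\eta/4}$. ∎

*The gap is open for $\kappa\ge0$.* Suppose that $\chi=0$, and let $q\in\Sigma$ be near $1$. Write $r=r(q)$ and $\ell=\ln(1/r)$.

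Choose $t<q$ with $a(t)=2a(q)$, and take $s=q$ and $\eta=1/70$ in Lemma 4. Together with (20) and (21) this gives $cr^3\le Ca(q)^{-1}e^{-c/a(q)}$. So the border approaches zero very slowly:
$$
a(q)\ge c/\ell. \tag{25}
$$

Next we show that $m_0=m(q)\le r^{-7/4}$. If not, apply Lemma 4 with $t=q$ and $\eta=K\ell/m_0$. By (5) and (15) we can fix $K\ge40$ so that $\omega\le\eta$ on $[q,(1+q)/2]$. For $s$ in that interval, $E_s$ confines $X_s$ to an interval of length $3\eta a(s)$. Hence $\mathbb P(E_s)\le C\eta/a(q)$ by (13). Once $s-q\ge35\eta\,a(q)^2/m_0$, the condition in (23) holds by (5), and $\mathbb P(E_s)\le2r^K$. Therefore
$$
\int_q^{(1+q)/2}A_-\le C\eta^2/m_0+Cr^9\le C\ell^2r^{21/4}.
$$
This contradicts the lower bound $cr^5$ in (21).

Since $m$ is constant between points of $\Sigma$, it follows that $m(t)\le(1-t)^{-7/8}$ for all $t$ near $1$. With $\chi=0$ this gives $D(t)\le8(1-t)^{1/8}$, which contradicts (25). Hence $\chi>0$ whenever $\kappa\ge0$.

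*The weight of the peak* obeys $\alpha\mathbb P(Z=0)\le1$ for every $\kappa$. To see this, fix $b>0$ and take an $\eta\sqrt N$-net of the sphere with at most $(3/\eta)^N$ points. Suppose some $\mathbf J$ has $(1+2b)N$ stabilities within $\eta$ of $\kappa$. By (7), a net point then has $(1+b)N$ stabilities within $C_b\eta$ of $\kappa$. This has probability at most $(3/\eta)^N2^M(C_b\eta)^{(1+b)N}$, which tends to zero for small $\eta$. Weak convergence gives the bound.

If $\chi>0$ the weight can be computed. As $\Gamma(q)=\Gamma(1)=0$, we have $\mathbb E(u_1-u_q)^2\le Cr^2$, with $r=r(q)$. Consequently
$$
X_1-\mathbb E_qX_1=B_1-B_q+\int_q^1m\,(u_s-u_q)\,ds=B_1-B_q+o(r)\quad\text{in }L^2.
$$
Consider $\mathbb E[(u_q-u_1)(B_1-B_q)]=\lim_{q'\to1}\int_q^{q'}\mathbb Ef''_t\,dt$. The event that $X_q$ is within $\eta$ of $-\delta$ or $0$ contributes at most $Cr^2\sqrt\eta$. Outside it,
$$
u_q-u_1=\chi^{-1}(X_1-\mathbb E_qX_1)\,\mathbf 1\{-\delta<X_q<0\}
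$$
up to a negligible error in $L^2$. The expectation is therefore $r^2(\mathbb P(Z=0)/\chi+o(1))$. Comparison with (19) yields
$$
\alpha\,\mathbb P(Z=0)=1-\alpha\kappa u_0\chi . \tag{26}
$$
Since $\mathbb Eu_1=u_0>0$, the left side is positive. This proves (c) for $\kappa\ge0$.

*For $\kappa<0$* the value (26) would exceed one, so $\chi=0$. Take a smooth function $\theta$ with $0\le\theta'\le1$, equal to zero on $[-\eta,\eta]$, and with $\theta'=1$ outside $[-2\eta,2\eta]$. Then
$$
\frac d{dt}\mathbb E[\theta(X_t)u_t]=\mathbb E\big[m\theta'u_t^2+\tfrac12\theta''u_t-\theta'f_t''\big].
$$
All terms containing $u$ are negligible, so $\int_q^{q'}\mathbb E[\theta'f_t'']\,dt$ is negligible too. Now (19) and $f''\le1/D$ give
$$
\alpha\int_q^1\mathbb P(|X_t|\le2\eta)\,\frac{dt}D\ge(1-o(1))\int_q^1\frac{dt}D\qquad(q\to1).
$$
Hence $\alpha\mathbb P(|Z|\le2\eta)\ge1$ for every $\eta$, which completes (c).

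The variable $Z$ is within $2a(t)\to0$ of $X_t+B_1-B_t$, whose density is positive. So its support is the whole line. Finally, take $\eta=1/100$ and let $s\to1$ in (22). Fatou's lemma and (20) give $\mathbb P(-a(t)/2<Z<0)\le2e^{-c/a(t)}$. This proves (b).

*It remains to find the exponents in (a).* Let $\kappa\ge0$, so that $\chi>0$ and $u$ is bounded. All times below are close to $1$.

We first show that $A_+(t)\le Cr^3$. By (15) the drift after time $t$ is at most $m(|X_s|+Cr)/\chi$, and $\int_t^1m/\chi\le1/4$. Given $X_t=y$, this implies
$$
\sup_{s\ge t}|X_s-y|\le|y|/3+C\big(r+\sup_{s\ge t}|B_s-B_t|\big).
$$
So one of $\mathbb E_t(X_1)_\pm$ is at most $Cre^{-cy^2/r^2}$, and the other is at most $C(|y|+r)$. We have $Z_+=(X_1)_+$ and $u_t\le\mathbb E_t(X_1)_-/\chi$. Integration against the bounded density $P$ gives the claim.

Let $p_t=\mathbb P_t(Z<0)$, and define the undecided fraction $U(t)=\mathbb E[p_t(1-p_t)]$. It is nonincreasing because $p_t$ is a martingale. Given $X_t$, the event $|X_1-X_t|>\delta/8$ has negligible probability. Hence the values with $|X_t+\delta|\ge\delta/4$ contribute negligibly to both $U$ and $A_-$. For the other values, $\mathbb E_tZ_-\asymp p_t$ and $u_t=\mathbb E_tu_1\asymp1-p_t$, up to negligible errors. Thus $U\asymp A_-$ up to negligible errors.

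Divide (18) by $D$, integrate from $t$ to $q$, and let $q\to1$. Lemma 2 gives $\int_t^1U\le Cr^{k+2}$. With the monotonicity of $U$ and (21), we obtain
$$
U(t)\le Cr(t)^k,\qquad U(q)\ge c\,r(q)^k,\qquad\int_q^{(1+q)/2}U\ge c\,r(q)^{k+2}. \tag{27}
$$

Let $R_t=X_t+a(t)$ be the signed distance from the border, and $\bar R_t=\min(|R_t|,1)$. The drift of $R$ is $m(u-1/a)$, which is at most $|\dot a|$ in modulus. Almost surely, $Z<0$ exactly when $R_1<0$, and then $Z=R_1-\delta$.

**Lemma 5.** *For $t\le s\le1$ and $r=r(t)$,*
$$
\mathbb P_t\Big(\min_{[s,1]}|R|\le r\Big)\le C\exp\Big(-c\,\frac{\bar R_t^2+(a(t)-a(s))^2}{r^2}\Big). \tag{28}
$$

*Proof.* By (11), (15) and the monotonicity of $f$, at every time $\sigma\ge t$
$$
c\min((R_\sigma)_+,1)-Cr\le1-f_\sigma\le C((R_\sigma)_++r).
$$
Put $\Theta=r+\sup_\sigma|B_\sigma-B_t|+\sup_\sigma|\int_t^\sigma u\,dB|$. It satisfies $\mathbb P_t(\Theta\ge x)\le Ce^{-cx^2/r^2}$.

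Suppose $|R_\sigma|\le r$ for some $\sigma\ge s$, and let $I=\int_t^\sigma mu^2$ and $h=a(t)-a(\sigma)$. By (10),
$$
(1-f_t)+I/2=(1-f_\sigma)-\int_t^\sigma u\,dB\le C\Theta.
$$
Hence $I\le C\Theta$ and $\min((R_t)_+,1)\le C\Theta$. The equation for $R$ and Cauchy–Schwarz give
$$
h+(R_t)_-\le(R_t)_++\Theta+C\sqrt{Ih}.
$$
If $R_t\le1$, these bounds imply $\bar R_t+h\le C\Theta$. If $R_t>1$, then $1\le C\Theta$ and the same conclusion is immediate. ∎

The quantity $p_s(1-p_s)$ is at most the conditional probability that $R$ vanishes somewhere in $[s,1]$. So the right side of (28) also bounds $\mathbb E_t[p_s(1-p_s)]$.

**Lemma 6.** *Let $G(x)=\sup\{\mathbb P(|R_s|\le x):1-x^2\le s\le1\}$ for $x$ below a small constant, and $G(x)=1$ above it. Then $G(x)\le Cx^k$.*

*Proof.* Fix a large $K$. Take $x$ small, $s\ge1-x^2$ and $t=1-2x^2$. Apply (28) and sum over dyadic ranges of $|R_t|$. The part of $\mathbb P(|R_s|\le x)$ for which $|R_t|>Kx$ or $a(t)-a(s)>Kx$ is at most
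$$
C\sum_{j\ge0}e^{-c4^jK^2}G(2^{j+1}Kx)+Ce^{-c/x^2},
$$
with $c,C$ independent of $K$.

In the remaining case $|R_t|\le Kx$, and the drift moves $R$ by at most $Kx$ during $[t,1-x^2]$. For a fixed $C_1$, each of the events $\pm R_{1-x^2}\ge C_1x$ then has conditional probability at least $c_K$. By (28), for large $C_1$ the sign of $R$ afterwards persists with probability at least $1/2$. Hence $p_t(1-p_t)$ is bounded below by a constant depending on $K$. By (27) this case has probability at most $C_KU(t)\le C_Kx^k$.

Altogether,
$$
G(x)\le C_Kx^k+C\sum_{j\ge0}e^{-c4^jK^2}G(2^{j+1}Kx).
$$
Choose $K$ so that $C\sum_je^{-c4^jK^2}(2^{j+1}K)^k\le1/2$. Then the finite number $\sup_{x\ge x_1}G(x)/x^k$ is bounded uniformly in $x_1>0$. ∎

We can now determine the speed of the border. Write $r=r(q)$. For $s\ge q$ we have $a(q)-a(s)\ge c\,m(q)(s-q)$. Averaging (28) with the help of Lemma 6 gives
$$
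U(s)\le Cr^k\exp\big(-c\,m(q)^2(s-q)^2/r^2\big).
$$
The integral of this bound over $s$ is at most $Cr^{k+1}/m(q)$, so (27) gives $m(q)\le C_0/r(q)$. As $m$ is constant between points of $\Sigma$,
$$
m(t)\le C_0/r(t),\qquad a(t)-\delta\le Cr(t). \tag{29}
$$

By Lemmas 5 and 6, for large $K$ the values $|R_q|>Kr$ account for at most half of the lower bound on $U(q)$ in (27). Thus $\mathbb P(R_1<0,\ |R_q|\le Kr)\ge cr^k$. By (29) and Lemma 6, for large $K'$ the event $\{|R_q|\le Kr,\ |R_1|>K'r\}$ has at most half this probability. Hence
$$
\mathbb P\big(|R_q|\le Kr(q)\big)\ge c\,r(q)^k,\qquad\mathbb P\big(-K'r(q)\le R_1<0\big)\ge c\,r(q)^k. \tag{30}
$$

To use (30) on all scales we must show that $\Sigma$ is not sparse. Suppose that $(1+q)/2\le t<1$ and that $m\le C_0/r(q)$ on $[q,t)$. After diffusive rescaling by $r(q)$, the process $R$ has bounded drift on a time interval of length between $1/2$ and $1$. Its transition density is then bounded below on bounded sets [20]. With (30) and Lemma 6,
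$$
c\,r(q)^{k-1}r(t)\le\mathbb P(|R_t|\le r(t))\le Cr(t)^k .
$$
Since $k>1$, this forces $r(t)\ge c_1r(q)$ for a constant $c_1\in(0,\frac12)$.

We apply this twice. First let $t$ be the right end of an interval $(q,t)$ complementary to $\Sigma$. We find that, for some $c_2>0$, every small interval $[c_2x,x]$ contains a value $r(q)$. Together with (30) and Lemma 6 this gives
$$
\mathbb P(-x\le R_1<0)\asymp x^k. \tag{31}
$$
Second, for arbitrary $t$ choose $q$ with $2r(t)/c_1\le r(q)\le2r(t)/(c_1c_2)$. Now $r(t)\ge c_1r(q)$ fails, so $m(t)>C_0/r(q)\ge c/r(t)$. With (29), $m(t)\asymp(1-t)^{-1/2}$.

Finally we pass from (31) to the density. The conditional expectation in (14) lies in $[0,1]$. It is nonincreasing in $y$, because $1-f$ is nondecreasing and a Brownian bridge is monotone in its endpoint. On compact subsets of $y<-\delta$ the factor $e^{m(1-f)}$ tends to one, by (11) and (29). By Helly's theorem, $Z$ has on $(-\infty,-\delta)$ a density equal to $P_0(1,y)$ times a nonincreasing function. Its value at $-\delta-x$ therefore lies between
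$$
c\,x^{-1}\,\mathbb P(-x\le R_1<0)\qquad\text{and}\qquad C\,x^{-1}\,\mathbb P(-2x\le R_1<0),
$$
and is of order $x^{k-1}$. Monotonicity also makes it positive on the whole half line. The support contains $[0,\infty)$ by (13). This proves (a) and completes the proof of the Theorem. ∎

In conclusion, an optimal neuron beyond capacity keeps its errors at a finite distance from the threshold exactly when the margin is nonnegative, and it is isostatic exactly when the margin is nonpositive. The classical storage problem $\kappa=0$ alone has both properties. There the term $\kappa u_0r^2$ is absent from the sum rule (18), and the linear law at the edge is replaced by a quadratic one. For $\kappa\ge0$ we have shown that the order parameter increases on every scale near overlap one, but not that it is continuous there. The amplitudes of the power laws, the true essential singularity for $\kappa<0$, and other error measures that produce a gap remain open.
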